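# The Runtime of the Cross Entropy Algorithm on LeadingOnes Is a Devil's Staircase

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how the speed of the cross entropy algorithm on the LeadingOnes problem depends on the fraction $\beta$ of the sample that is selected. The algorithm starts from the uniform density, has a constant smoothing parameter $\varrho\in(0,1)$ and uses no margins. Let $L$ be the problem size, and let the sample size $N$ satisfy $N/(L\ln L)\to\infty$ and $\ln N=o(L)$. We show that the first hitting time $\tau$ of the optimum then satisfies $L/\tau\to v$ in probability, where $v$ is the speed of an explicit scalar recursion.**

**As a function of $\beta$, this speed is a complete devil's staircase. It is continuous and monotone, it takes each positive rational value on an interval of positive length, and these intervals have full Lebesgue measure. Inside such an interval, and for $N\ge L\ln^3L$, the hitting time equals $(L-\log_2N)/v$ up to an error that is bounded in probability. The intervals with integer speed are given in closed form. In particular, the threshold for $\tau<L$ is $\beta=\prod_{m\ge0}(1-(1-\varrho)^m/2)$, which replaces a sufficient condition of Wu and Kolonko by a sharp one.**

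***Index Terms*—Cross entropy optimization, population-based incremental learning, runtime analysis, LeadingOnes, mode locking, devil's staircase.**

## I. Introduction

The cross entropy (CE) algorithm draws $N$ solutions from a product density, selects the best $\lfloor\beta N\rfloor$ of them, and moves the density towards their relative frequencies. A smoothing parameter $\varrho$ sets the length of this move. With constant $\varrho$, the method is also known as population-based incremental learning.

Wu and Kolonko [1] extended the convergence results of [2] to a general model and added a runtime result for the LeadingOnes problem of size $L$, building on [3]. For $N=L^{2+\epsilon}$ and

$$\beta<\frac1{3e}\prod_{m=1}^\infty\big(1-(1-\varrho)^m\big),\tag{I.1}$$

they show that the optimum is sampled within $L$ iterations with probability tending to one [1, Theorem 2]. Their proof lets the selected solutions gain one leading 1 per iteration. The infinite product accounts for the earlier positions, whose probabilities are still approaching 1 because of the smoothing. Later work reduced the sample size and improved the order of the runtime [4], [5], [6]. These bounds leave constant factors open.

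We ask whether the pace of one position per iteration is only a device of the proof in [1], or whether the algorithm really keeps to it. More generally, how does the true pace change with $\beta$? One might expect every increase of the selection pressure to bring some increase of speed.

This expectation is wrong for almost every $\beta$. Let $N$ grow faster than $L\ln L$, but subexponentially. Then the number of positions gained per iteration has a limit $v$, and $v$ equals *exactly* 1 on a whole interval of values of $\beta$. For $\varrho=1/2$, this interval is about $[0.2787,\,0.2888]$. There is also an interval on which $v=1/2$, one on which $v=3/5$, and one for every other positive rational. Together they cover almost all of $(0,1)$, although $v$ is continuous in $\beta$. The product in (I.1) turns out to have an exact counterpart, whose powers are the right endpoints of the intervals with integer speed.

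The proof reduces the evolution of the density to a monotone recursion for one real number, the position of the front between optimized and untouched positions. The recursion has infinite memory. In suitable coordinates it is convex except at the integers, and this forces the speed to lock. The phenomenon is known from circle maps, and our plan for the statement on full measure comes from that theory [8], [9]. We have not seen it described for an estimation of distribution algorithm.

Section II defines the algorithm and the front recursion. Section III contains the results, and Section IV relates them to earlier work. All proofs are in Section V. Section VI lists some remaining questions.

## II. The Mathematical Model

### A. The Problem and the Algorithm

We work in the setting of [1, Theorem 2]. The solutions are the strings in $S=\{0,1\}^L$, and the cost function is

$$f(s):=L-\sum_{l=1}^L\prod_{i=1}^l s_i .$$

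Its only minimum is $(1,\dots,1)$. Let $\pi_t(i)$ be the probability of a 1 at position $i$ in iteration $t=0,1,\dots$

*Starting:* Put $\pi_0(i):=1/2$ for all $i$.

*Sampling:* Draw $N$ independent solutions with independent bits according to $\pi_t$.

*Evaluation:* Select the $N_b:=\lfloor\beta N\rfloor$ solutions of lowest cost, breaking ties by the index in the sample. Let $W_t(i)$ be the relative frequency of 1s at position $i$ among them.

*Update:* Put

$$\pi_{t+1}(i):=(1-\varrho)\pi_t(i)+\varrho W_t(i).\tag{II.1}$$

No margins are imposed on $\pi_t$. We denote by $\tau$ the first iteration whose sample contains the optimum.

### B. The Front Recursion

Put $r:=1-\varrho$ and $\lambda:=\log_2(1/\beta)$. Let $G$ be an auxiliary geometric variable that takes the value $m\ge1$ with probability $\varrho r^{m-1}$. Averages over $G$ are written as

$$\langle x_G\rangle:=\sum_{m\ge1}\varrho r^{m-1}x_m .$$

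Let $\chi(y):=\min\{1,\max\{0,y\}\}$. For a sequence $x=(x_1,x_2,\dots)$ with $\langle|x_G|\rangle<\infty$, define

$$\psi_i(x):=\log_2\big\langle2^{\chi(x_G-i)}\big\rangle,\qquad\Psi(x):=\sum_{i\in\mathbb Z}\big(\psi_i(x)-\mathbb 1_{\{i<0\}}\big).$$

The *front* is the sequence with $\xi_t:=0$ for $t<0$ and

$$\xi_t:=\lambda+\Psi(\xi_{t-1},\xi_{t-2},\dots),\qquad t\ge0.\tag{II.2}$$

Its *speed* is $v(\lambda):=\lim_{t\to\infty}\xi_t/t$. The limit exists by Lemma 5 below.

To interpret (II.2), put, for $i\ge1$,

$$w_t(i):=2^{\chi(\xi_t-i+1)-1},\qquad p_t(i):=\langle w_{t-G}(i)\rangle .\tag{II.3}$$

Then $w_t(i)=1$ for $i\le\xi_t$, $w_t(i)=1/2$ for $i\ge\xi_t+1$, and at most one position has an intermediate value. Also $p_0\equiv1/2$ and $p_{t+1}=rp_t+\varrho w_t$, as in (II.1). Equation (II.2) says that

$$\prod_i2w_t(i)=\beta^{-1}\prod_i2p_t(i).$$

Thus $w_t$ and $p_t$ are idealized versions of $W_t$ and $\pi_t$, in which selection multiplies the probability of the optimum by exactly $1/\beta$.

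### C. General Assumptions

The parameters $\varrho\in(0,1)$ and $\beta\in(0,1)$ are fixed while $L\to\infty$. The sample size $N=N(L)$ always satisfies

$$\ln N=o(L).\tag{II.4}$$

Lower bounds on $N$ are stated where they are needed. We write $y^+:=\max\{y,0\}$.

## III. Main Results

### A. The Speed Is a Complete Devil's Staircase

For a rational $q>0$, we call $\{\lambda>0\mid v(\lambda)=q\}$ the *plateau* of $q$.

**Theorem 1.** Let $\varrho\in(0,1)$.

**a)** The function $v$ is continuous and nondecreasing, it maps $(0,\infty)$ onto itself, and $\varrho\lambda\le v(\lambda)\le\lambda$.

**b)** The plateau of every positive rational is a compact interval of positive length. Every positive irrational value is taken exactly once.

**c)** The set of all $\lambda$ with irrational $v(\lambda)$ has Lebesgue measure zero.

The proof is in Section V-B. Part c) shows that $v'=0$ almost everywhere, although $v$ increases continuously from $0$ to $\infty$.

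The staircase is caused by the smoothing. For $\varrho=1$, the recursion (II.2) becomes $\xi_t=\lambda+\xi_{t-1}$, whose speed $\lambda$ has no plateaus.

### B. Results on the Hitting Time

The next theorem shows that the staircase governs the algorithm itself.

**Theorem 2.** Assume (II.4).

**a)** If $N/(L\ln L)\to\infty$, then $\tau/L\to1/v(\lambda)$ in probability.

**b)** Let $\lambda$ be an interior point of a plateau. Then there is $C=C(\varrho,\beta)$ such that the conclusion of a) holds whenever $N\ge CL\ln L$. If $N\ge L\ln^3L$, then

$$\tau-\frac{L-\log_2N}{v(\lambda)}$$

is bounded in probability as $L\to\infty$.

The proof is in Section V-C. By Theorem 1, part b) applies to almost every $\beta$. For these $\beta$, the sampling errors of order $L$ iterations do not accumulate in $\tau$. Moreover, two selection ratios from the interior of the same plateau give hitting times whose difference is bounded in probability, provided $N\ge L\ln^3L$.

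### C. The Integer Plateaus

Define

$$\overline\beta:=\prod_{m=0}^\infty\Big(1-\frac{r^m}2\Big),\qquad\underline\beta:=\min_{0\le u\le1}\ \frac1{1+u}\prod_{m=0}^\infty\Big(1-\frac{(1-\varrho u)r^m}2\Big).$$

**Theorem 3.** **a)** We have $\underline\beta<\overline\beta$. For every integer $k\ge1$,

$$v(\lambda)=k\iff\underline\beta\,\overline\beta^{\,k-1}\le\beta\le\overline\beta^{\,k}.$$

In particular, $\lfloor v(\lambda)\rfloor=\lfloor\ln\beta/\ln\overline\beta\rfloor$ for all $\beta\in(0,1)$.

**b)** Let $\beta\ne\overline\beta$. There is $C=C(\varrho,\beta)$ such that, if $N\ge CL\ln L$ and (II.4) holds,

$$\lim_{L\to\infty}\mathbf P(\tau<L)=\begin{cases}1&\text{if }\beta<\overline\beta,\\0&\text{if }\beta>\overline\beta.\end{cases}$$

The proof is in Section V-D. For $\varrho=1/2$, condition (I.1) requires $\beta$ to be below about $0.0354$. The true threshold is $\overline\beta\approx0.2888$, and $\underline\beta\approx0.2787$.

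## IV. Comparison to Earlier Work

Wu, Kolonko and Möhring [4] obtained a bound of $O(L^{2+\epsilon})$ evaluations on LeadingOnes, using $N=L^{1+\epsilon}$ and a much smaller $N_b$. Lehre and Nguyen [5] proved an expected runtime of $O(LN\log N+L^2)$ for the algorithm with margins, sufficiently small constant $\beta$ and $N\ge C\log L$.

The closest result is due to Doerr and Krejca [6]. They treat $\varrho=1$ with margins, $N_b\ge128L\ln L$, polynomial $N$ and sufficiently large $N/N_b$. They prove upper and lower bounds of order $L/\log(N/N_b)$ on the number of iterations. Bounds that agree only up to a constant factor cannot detect a plateau. Theorem 2 gives the constant for every $\beta$ and every $\varrho<1$, but it does not cover margins or the small samples of [5]. Our martingale estimate for the genetic drift follows Doerr and Zheng [7].

In families of smooth circle diffeomorphisms, irrational rotation numbers occupy a set of parameters of positive measure [10]. This set is null for critical circle maps [8] and for circle homeomorphisms with a break in the derivative [9]. Locked front velocities are also known in coupled map lattices [11].

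The corners of $\chi$ play the role of the break in [9]. From this literature we take the idea of finding a large plateau near every irrational parameter and then applying Lebesgue's density theorem. Because (II.2) depends on the whole past, it is not given by a circle map, and none of these theorems is used below.

## V. Proofs of the Theorems

### A. Some Auxiliary Results

**Lemma 4.** **a)** The series defining $\Psi$ converges absolutely. We have $\Psi(x+1)=\Psi(x)+1$, $\Psi(y,y,\dots)=y$ and $\Psi(x)\ge\langle x_G\rangle$.

**b)** For any sequences $x,x'$ in the domain of $\Psi$, there are $\theta_m\in[\frac12,2]$ with

$$\Psi(x')-\Psi(x)=\langle\theta_G\,(x'_G-x_G)\rangle .\tag{V.1}$$

In particular, $\Psi$ is nondecreasing in each argument.

*Proof:* **a)** For real $y$, the numbers $\chi(y-i)-\mathbb 1_{\{i<0\}}$, $i\in\mathbb Z$, all have the sign of $y$ and sum to $y$. Jensen's inequality and $2^\chi-1\le\chi$ give

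$$\langle\chi(x_G-i)\rangle\le\psi_i(x)\le\min\{1,\,2\langle\chi(x_G-i)\rangle\}.$$

This proves absolute convergence and the last two assertions. Shifting the index $i$ proves the first identity.

**b)** Fix $i$, put $\Delta_m^i:=\chi(x'_m-i)-\chi(x_m-i)$ and $\chi_m(s):=\chi(x_m-i)+s\Delta^i_m$. Then

$$\psi_i(x')-\psi_i(x)=\int_0^1\frac{\langle\Delta^i_G\,2^{\chi_G(s)}\rangle}{\langle2^{\chi_G(s)}\rangle}\,ds=\langle\theta^i_G\Delta^i_G\rangle$$

with $\theta_m^i\in[\frac12,2]$. For fixed $m$, the numbers $\Delta^i_m$ have a common sign and sum to $x'_m-x_m$. Summation over $i$ gives (V.1). ∎

For a sequence $(\eta_t)_{t\in\mathbb Z}$ with bounded increments, put

$$\Lambda_t(\eta):=\eta_t-\Psi(\eta_{t-1},\eta_{t-2},\dots).$$

We call $\eta$ a *subsolution* for $\lambda$ if $\Lambda_t(\eta)\le\lambda$ for all $t\ge0$. We call it a *supersolution* if $\Lambda_t(\eta)\ge\lambda$ for all $t\ge0$. Adding an integer to $\eta$ does not change $\Lambda_t(\eta)$.

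**Lemma 5.** **a)** For all $t\ge0$, we have $0\le\xi_t-\xi_{t-1}\le\lambda$ and $\xi_t\ge\varrho\lambda t$.

**b)** The speed exists and is nondecreasing in $\lambda$. It satisfies $\sup_{t\ge0}|\xi_t-v(\lambda)t|<\infty$.

**c)** If $\eta$ is a subsolution that is bounded above on $t<0$, then $v(\lambda)\ge\limsup\eta_t/t$. If $\eta$ is a supersolution that is bounded below on $t\ge0$, then $v(\lambda)\le\liminf\eta_t/t$.

**d)** For $t\ge0$ and $i\ge1$,

$$\prod_{j=1}^ip_t(j)\ge\beta\,2^{-(i-\xi_t)^+},$$

with equality if $i\ge\xi_t$.

*Proof:* We have $\xi_0=\lambda>\xi_{-1}$. Induction and the monotonicity of $\Psi$ show that $\xi$ is nondecreasing. Hence $\xi_t\le\lambda+\Psi(\xi_{t-1},\xi_{t-1},\dots)=\lambda+\xi_{t-1}$.

We next prove two comparison principles.

**(Sub)** If $\eta$ is a subsolution with $\eta_t\le0$ for $t<0$, then $\eta_t\le\xi_t$ for all $t$.

**(Super)** If $\eta$ is a supersolution with $\eta_t\ge1$ for $t\ge0$ and $\langle(1-\eta_{-G})^+\rangle\le\frac12$, then $\xi_t\le\eta_t$ for $t\ge0$.

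(Sub) follows by induction. For (Super), assume $\xi_s\le\eta_s$ for $0\le s<t$, and compare the terms of $\Psi$ at time $t$.

For $i\ge1$, we have $\chi(\xi_s-i)\le\chi(\eta_s-i)$ for all $s<t$, because the left side vanishes for $s<0$. So these terms are at least as large for $\eta$ as for $\xi$.

For $\xi$, the terms with $i<0$ vanish. Since $G>t$ has probability $r^t$, the term with $i=0$ is at most $\log_2(2-r^t)\le1-r^t/2$. For $\eta$, Jensen's inequality and the lack of memory of $G$ show that the terms with $i\le0$ sum to at least

$$1-\langle(1-\eta_{t-G})^+\rangle=1-r^t\langle(1-\eta_{-G})^+\rangle\ge1-r^t/2 .$$

Thus $\xi_t\le\eta_t$, and (Super) is proved.

**a)** By Lemma 4 a) and $\langle G\rangle=1/\varrho$, the sequence $\eta_t=\varrho\lambda t$ is a subsolution. Now apply (Sub).

**b)** Fix $u\ge0$. Applying (Sub) to $\xi_{u+t}-\lceil\xi_u\rceil$ gives $\xi_{u+t}\le\xi_u+\xi_t+1$.

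Choose an integer $K\ge1$ with $\langle(1-K+G\lambda)^+\rangle\le\frac12$. By a), (Super) applies to $\xi_{u+t}-\lfloor\xi_u\rfloor+K$, and it gives $\xi_{u+t}\ge\xi_u+\xi_t-K-1$. By Fekete's lemma, $v$ exists and $vt-1\le\xi_t\le vt+K+1$. Monotonicity in $\lambda$ follows from (Sub).

**c)** Subtract or add a sufficiently large integer, and use (Sub) or (Super).

**d)** By (II.2) and (II.3), $\prod_{j\ge1}2p_t(j)=\beta2^{\xi_t}$. By a), $1\le2p_t(j)\le2w_t(j)$. Hence

$$1\le\prod_{j>i}2p_t(j)\le\prod_{j>i}2w_t(j)=2^{(\xi_t-i)^+},$$

and division gives the assertion. ∎

### B. Proof of Theorem 1

Fix coprime integers $a,b\ge1$. In this subsection, positive constants $c,C,C_1,C_2$ depend only on $\varrho$ and on an upper bound for $b/a$. This uniformity is what yields part c) of the theorem. Put $\gamma:=(1+r)/2$ and note that

$$r<\gamma^2<\gamma<1 .$$

We first construct a periodic front of speed $a/b$ that passes exactly through the integers.

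**Lemma 6.** There are $\lambda^*>0$ and a strictly increasing sequence $(x_n)_{n\in\mathbb Z}$ with $x_0=0$, $x_{n+b}=x_n+1$ and

$$x_n=\lambda^*+\Psi(x_{n-a},x_{n-2a},\dots)\qquad\text{for all }n.\tag{V.2}$$

The gaps $d_n:=x_{n+1}-x_n$ satisfy

$$d_{n-a}\ge d_n/8,\qquad d_{n-ma}\le4\gamma^{-m}d_n\quad(m\ge0).\tag{V.3}$$

*Proof:* The nondecreasing sequences with $x_0=0$ and $x_{n+b}=x_n+1$ form a simplex of dimension $b-1$. By Lemma 4, the map

$$x\mapsto\Big(\Psi\big((x_{n-ma})_{m\ge1}\big)-\Psi\big((x_{-ma})_{m\ge1}\big)\Big)_{n\in\mathbb Z}$$

sends this simplex continuously into itself. Brouwer's theorem gives a fixed point. It satisfies (V.2) with $\lambda^*:=-\Psi((x_{-ma})_{m\ge1})$. All $x_{-ma}$ are at most $0$ and some are negative, so $\lambda^*>0$ by (V.1).

Put $\bar d_n:=\langle d_{n-Ga}\rangle$. By (V.1) and (V.2),

$$\bar d_n/2\le d_n\le2\bar d_n .$$

The gaps have period $b$ and sum to 1 over a period. As $n-ma$ runs through all residues modulo $b$, we get $\bar d_n>0$ and hence $d_n>0$. Finally, $\bar d_{n+a}=\varrho d_n+r\bar d_n$ lies between $\gamma\bar d_n$ and $2\bar d_n$. These inequalities imply (V.3). ∎

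Let $H:\mathbb R\to\mathbb R$ be the piecewise linear function with $H(n)=x_n$. Its slopes lie in $(0,1]$, and $|H(z)-z/b|\le1$. Define

$$R(z):=H(z)-\lambda^*-\Psi\big(H(z-a),H(z-2a),\dots\big).$$

By (V.2), $R$ vanishes at the integers. The next lemma shows that it is positive in between. This is the source of the locking.

**Lemma 7.** For $n\in\mathbb Z$ and $s\in[0,1]$,

$$c\,s(1-s)\,d_n^2\le R(n+s)\le C_1\,s(1-s)\,d_n^2 .$$

*Proof:* Since $x_{jb}=j$, each interval $[x_k,x_{k+1}]$ lies in $[\lfloor k/b\rfloor,\lfloor k/b\rfloor+1]$. Therefore

$$\chi\big(H(n+s-Ga)-i\big)=\chi(x_{n-Ga}-i)+sY_i,\qquad Y_i:=d_{n-Ga}\mathbb 1_{\{\lfloor(n-Ga)/b\rfloor=i\}} .$$

Let $\varphi_i(s):=\log_2\langle2^{\chi(x_{n-Ga}-i)+sY_i}\rangle$. As $H$ is linear on $[n,n+1]$ and $R(n)=R(n+1)=0$,

$$R(n+s)=\sum_i\big[(1-s)\varphi_i(0)+s\varphi_i(1)-\varphi_i(s)\big].$$

The $i$-th bracket lies between $\frac12s(1-s)\min\varphi_i''$ and $\frac12s(1-s)\max\varphi_i''$. Now $\varphi_i''(s)$ equals $\ln2$ times the variance of $Y_i$ under a tilted law of $G$. The density of this law with respect to the original one lies in $[\frac12,2]$. Thus $\varphi''_i\ge0$, and (V.3) gives

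$$\sum_i\max\varphi_i''\le2\langle d_{n-Ga}^2\rangle\le32\langle\gamma^{-2G}\rangle d_n^2 .$$

The last average is finite because $r<\gamma^2$.

For the lower bound, take $i=\lfloor(n-a)/b\rfloor$. Then $Y_i=d_{n-a}$ if $G=1$, and $Y_i=0$ if $G>\lceil b/a\rceil$. The tilted variance is therefore at least

$$\frac\varrho2\cdot\frac{r^{\lceil b/a\rceil}}2\,d_{n-a}^2\ge c\,d_n^2 .\qquad∎$$

We shall use sub- and supersolutions of the form $H(z_t)$. The following lemma controls the effect of the infinite memory on them.

**Lemma 8.** Let $(z_t)_{t\in\mathbb Z}$ have bounded increments. Put $\eta_t:=H(z_t)$ and $e_t:=H(z_t)-H(z_{t-1}+a)$. For every $t$, there are numbers $0\le\alpha_j\le Cr^j$ with $\alpha_0\ge\varrho/16$ and

$$\Lambda_t(\eta)=\lambda^*+R(z_t)+\sum_{j\ge0}\alpha_je_{t-j}.\tag{V.4}$$

*Proof:* By the definition of $R$ and (V.1),

$$\Lambda_t(\eta)=\lambda^*+R(z_t)+\sum_{m\ge1}\theta_m\varrho r^{m-1}\big(H(z_t-ma)-H(z_{t-m})\big).$$

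The difference in the sum telescopes:

$$H(z_t-ma)-H(z_{t-m})=\sum_{j=0}^{m-1}\int_{z_{t-j-1}+a}^{z_{t-j}}H'\big(u-(m-j)a\big)\,du .$$

The integral of $H'(u)$ between the same limits is $e_{t-j}$. By (V.3), the $j$-th integral therefore equals $\vartheta_{m,j}e_{t-j}$ with $0\le\vartheta_{m,j}\le4\gamma^{-(m-j)}$ and $\vartheta_{1,0}\ge1/8$. Put

$$\alpha_j:=\sum_{m>j}\theta_m\varrho r^{m-1}\vartheta_{m,j}.$$

Then $\alpha_0\ge\varrho/16$, and $\alpha_j\le Cr^j$ because $r<\gamma$. All sums converge absolutely, since $(e_t)$ is bounded. ∎

The length of the plateau is measured by

$$X:=\Big(\sum_{n=0}^{b-1}\frac1{d_n}\Big)^{-1}\le\frac1{b^2}.$$

The inequality is Cauchy–Schwarz, applied with $\sum_{n=0}^{b-1}d_n=1$.

**Lemma 9.** **a)** $v(\lambda)<a/b$ for $0<\lambda<\lambda^*$.

**b)** $v(\lambda)=a/b$ for $\lambda^*\le\lambda\le\lambda^*+cX$.

**c)** $v(\lambda^*+CX)\ge a/b+1/b^2$.

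*Proof:* We apply Lemma 5 c) to sequences $\eta_t=H(z_t)$.

**a)** Take $z_t:=(a-\zeta)t$ with $0<\zeta<a$. Then $e_t\ge-\zeta$, and (V.4) gives $\Lambda_t(\eta)\ge\lambda^*-C\zeta$. For small $\zeta$, this is a supersolution for $\lambda$. Hence $v(\lambda)\le(a-\zeta)/b$.

**b)** By (V.2), the sequence $x_{at}$ is both a sub- and a supersolution for $\lambda^*$. So $v(\lambda^*)=a/b$.

Put $g_t:=d_{at}$. For $0<\kappa\le1/4$, define $(s_t)_{t\in\mathbb Z}$ by

$$s_0:=\tfrac12,\qquad s_t-s_{t-1}:=\kappa\Big(\frac X{g_t}-g_t\Big).$$

Over any $b$ consecutive times, both $X/g_t$ and $g_t$ sum to 1. Thus $(s_t)$ is periodic and stays in $[\frac14,\frac34]$.

For $z_t:=at+s_t$, we get $e_t=(s_t-s_{t-1})g_t=\kappa(X-g_t^2)$. Lemmas 7 and 8, together with $g_{t-j}\le4\gamma^{-j}g_t$, give

$$\Lambda_t(\eta)\ge\lambda^*+c\,g_t^2+\frac{\kappa\varrho}{16}X-\kappa C\,g_t^2\sum_{j\ge0}\Big(\frac r{\gamma^2}\Big)^j .$$

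Choose the constant $\kappa$ so small that the last term is at most $cg_t^2$. Then $\eta$ is a supersolution for $\lambda^*+\kappa\varrho X/16$, and its speed is $a/b$. The monotonicity of $v$ completes this part.

**c)** Put $C_2:=16C_1/\varrho$ and $\mu:=e^{C_2}X$. Let $z_t:=at$ for $t\le0$. For $t\ge1$, write $z_{t-1}+a=n+s$ with $n\in\mathbb Z$ and $s\in[0,1)$, and define

$$z_t:=n+s',\qquad s':=\min\Big\{1,\frac{s+\mu/d_n}{1+C_2d_n}\Big\}.$$

By Lemma 7,

$$e_t=(s'-s)d_n\le\mu-C_2s'd_n^2\le\mu-\frac{16}\varrho R(z_t).$$

The final bound also holds for $t\le0$, where $e_t=R(z_t)=0$. Since $R\ge0$ and $\alpha_0\ge\varrho/16$, equation (V.4) yields $\Lambda_t(\eta)\le\lambda^*+C\mu$. So $\eta$ is a subsolution for $\lambda^*+CX$, with a new constant $C$.

In each step, $\lfloor z_t\rfloor$ increases by $a$ if $s'<1$, and by $a+1$ if $s'=1$. Suppose that $s'<1$ in $b$ consecutive steps. Then $n$ runs through all residues modulo $b$. The last value of $s'$ is therefore at least

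$$\frac{\mu\sum_{n=0}^{b-1}1/d_n}{\prod_{n=0}^{b-1}(1+C_2d_n)}\ge\frac{\mu\,e^{-C_2}}X=1,$$

a contradiction. Hence $z_t\ge at+\lfloor t/b\rfloor$ for $t\ge0$, and $\limsup\eta_t/t\ge a/b+1/b^2$. ∎

*Proof of Theorem 1:* **a)** Monotonicity and the two bounds follow from Lemma 5. By Lemma 9 b), $v$ takes every positive rational value. It therefore has no jumps, and it maps $(0,\infty)$ onto itself.

**b), c)** The assertion on rational values follows from Lemma 9 and continuity.

Let $v_0>0$ be irrational. Its continued fraction provides infinitely many reduced fractions with

$$\frac{v_0}2\le\frac ab<v_0<\frac ab+\frac1{b^2}.$$

The constants $c,C$ of Lemma 9 can be chosen the same for all of them. For each such fraction, every $\lambda_0$ with $v(\lambda_0)=v_0$ satisfies

$$\lambda^*+cX<\lambda_0<\lambda^*+CX .$$

As $X\le b^{-2}\to0$, there is only one such $\lambda_0$. This completes b).

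The interval $[\lambda_0-CX,\lambda_0+CX]$ contains $[\lambda^*,\lambda^*+cX]$, on which $v$ is rational. Thus arbitrarily short intervals centred at $\lambda_0$ have a fraction at least $c/(2C)$ of their length in plateaus. It follows that the Borel set $\{\lambda\mid v(\lambda)\notin\mathbb Q\}$ contains none of its density points. By Lebesgue's density theorem, it is a null set. ∎

### C. Proof of Theorem 2

We enclose the algorithm between two deterministic fronts. Put $\ell:=\log_2N$.

**Lemma 10.** Let $0<\delta\le\lambda/2$. There are constants $C_0=C_0(\varrho,\beta,\delta)$ and $C_3=C_3(\varrho,\beta)$ with the following property. Assume $N\ge C_0L\ln L$ and (II.4). For every $\zeta>0$, there is $K$ such that, for all large $L$,

$$\mathbf P\Big(\frac{L-\ell-h}{v(\lambda+\delta)}\le\tau\le\frac{L-\ell+h}{v(\lambda-\delta)}\Big)\ge1-\zeta,\qquad h:=K+C_3\,\ell\sqrt{\frac{L\ln L}N}.$$

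Moreover, $h\le K+\ell/2$.

*Proof:* Superscripts $\pm$ on $\xi$, $w$ and $p$ refer to the parameters $\lambda\pm\delta$, that is, to the selection ratios $\beta2^{\mp\delta}$. Constants $c,C,C'$ depend only on $\varrho$ and $\beta$. Put $T:=\lceil2L/(\varrho\lambda)\rceil$. Then $\xi_T^\pm\ge L$ by Lemma 5 a). The proof has four steps.

**(Selection)** Let $M_t(i)$ be the number of solutions in sample $t$ with at least $i$ leading 1s. Put

$$m_t(i):=\min\{1,M_t(i)/N_b\},\qquad A_t(i):=\prod_{j\le i}\pi_t(j).$$

Let $J_t(i)$ be the set of $N_b$ indices that would be selected if only the first $i-1$ positions were evaluated. Let $V_t(i)$ be the relative frequency of 1s at position $i$ in $J_t(i)$. We claim that

$$W_t(i)=\max\{V_t(i),m_t(i)\}.\tag{V.5}$$

If $M_t(i-1)\le N_b$, then $J_t(i)$ is the selected set, and it contains every solution with at least $i$ leading 1s. So $W_t(i)=V_t(i)\ge m_t(i)$.

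If $M_t(i-1)>N_b$, both sets consist of solutions with at least $i-1$ leading 1s. The selected set has as many 1s at position $i$ as is possible among these solutions. So $W_t(i)=m_t(i)\ge V_t(i)$. This proves (V.5).

**(Noise)** Condition on the earlier samples and on the first $i-1$ positions of sample $t$. The bits at position $i$ in $J_t(i)$ are then independent, with success probability $\pi_t(i)$. Hence

$$D_t(i):=\varrho\sum_{s=0}^{t-1}\big(V_s(i)-\pi_s(i)\big)$$

is a sum of $tN_b$ martingale differences, each with a range of length $\varrho/N_b$. The Azuma–Hoeffding inequality gives

$$\mathbf P(|D_t(i)|>\epsilon)\le2e^{-2\epsilon^2N_b/(\varrho^2t)} .$$

Given the earlier samples, $M_t(i)$ is binomial with parameters $N$ and $A_t(i)$. Thus

$$\mathbf P(|M_t(i)/N-A_t(i)|>\epsilon)\le2e^{-2\epsilon^2N}.$$

Take $\epsilon:=C\sqrt{L\ln L/N}$ with $C$ large. By a union bound, the event

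$$\mathfrak G:\qquad|D_t(i)|\le\epsilon\ \text{ and }\ |M_t(i)/N-A_t(i)|\le\epsilon\quad\text{for all }t\le T+1,\ i\le L$$

has probability $1-o(1)$. We have $\epsilon\ge1/N$. By choosing $C_0$ large, we can make $\epsilon$ as small as we need in terms of $\varrho,\beta,\delta$.

Assume $\mathfrak G$, fix $i$ and drop it from the notation. Put $\tilde\pi_t:=\pi_t-D_t$ and $\epsilon':=3\epsilon/\varrho$. Since $V_t-\pi_t=(D_{t+1}-D_t)/\varrho$, we have $|V_t-\tilde\pi_t|\le\epsilon'$ for $t\le T$. By (II.1) and (V.5),

$$\tilde\pi_0=\tfrac12,\qquad\tilde\pi_{t+1}=\tilde\pi_t+\varrho(m_t-V_t)^+ .$$

In particular, $\tilde\pi_t\ge\frac12$.

Let $u:=\max\{\frac12,m_0,\dots,m_t\}$. For $s<t$, we have $\tilde\pi_{s+1}\le\tilde\pi_s+\varrho(u+\epsilon'-\tilde\pi_s)^+$. Induction gives $\tilde\pi_t\le u+\epsilon'$. Therefore, for $t\le T$,

$$\max\{m_t,\tfrac12-\epsilon'\}\le W_t\le\max\{\tfrac12,m_0,\dots,m_t\}+2\epsilon' .\tag{V.6}$$

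**(Comparison)** We show by induction on $t\le T$ that, on $\mathfrak G$ and for all $i\le L$,

$$m_t(i)\le w_t^+(i),\qquad\text{and}\qquad m_t(i)\ge w_t^-(i)\ \text{ if }i<\xi_t^-+1 .\tag{V.7}$$

Suppose this holds at all times $0\le s<t$. Recall that $w_s^+(i)$ is nondecreasing in $s$. Then (V.6) and $W_s(i)\le1$ give

$$w_s^-(i)-\epsilon'\mathbb 1_{\{\xi_s^-<i\}}\le W_s(i)\le w_s^+(i)+2\epsilon'\mathbb 1_{\{\xi_s^+<i\}} .$$

If we put $W_s(i):=\frac12$ for $s<0$, these bounds hold for all $s<t$, and $\pi_t(i)=\langle W_{t-G}(i)\rangle$. Hence

$$p_t^-(i)-\epsilon'q_t^-(i)\le\pi_t(i)\le p_t^+(i)+2\epsilon'q_t^+(i),\qquad q_t^\pm(i):=\big\langle\mathbb 1_{\{\xi^\pm_{t-G}<i\}}\big\rangle .$$

The errors are summable behind the front. Indeed, Lemma 5 a) gives

$$\sum_{j\le i}q_t^\pm(j)\le1+\big\langle(i-\xi^\pm_{t-G})^+\big\rangle\le1+(i-\xi_t^\pm)^++2\lambda/\varrho .$$

Now multiply the bounds on $\pi_t(j)$ over $j\le i$, using $p_t^\pm\ge\frac12$ and $\epsilon'\le\frac14$. With Lemma 5 d), we obtain

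$$A_t(i)\ge\beta\,2^{\delta-C'\epsilon}\,2^{-(1+C'\epsilon)(i-\xi_t^-)^+}\qquad\text{for all }i\le L,\tag{V.8}$$

$$A_t(i)\le\beta\,2^{-\delta+C'\epsilon}\,2^{-(1-C'\epsilon)(i-\xi_t^+)}\qquad\text{for }\xi_t^+<i\le L .\tag{V.9}$$

We may assume $C'\epsilon\le\frac14$. Note that $w_t^\pm(i)=\max\{\frac12,2^{-(i-\xi_t^\pm)^+}\}$.

For $i<\xi_t^-+1$, inequality (V.8) gives

$$M_t(i)/N\ge\beta2^{\delta-2C'\epsilon}w_t^-(i)-\epsilon\ge\beta\,w_t^-(i).$$

For $i>\xi_t^+$, inequality (V.9) gives

$$M_t(i)/N\le\beta2^{-\delta+2C'\epsilon}w_t^+(i)+\epsilon\le(\beta-1/N)\,w_t^+(i).$$

In both lines, the last step holds once $\epsilon$ is small enough. For $i\le\xi_t^+$, we have $w_t^+(i)=1$. Since $\beta-1/N\le N_b/N\le\beta$, this proves (V.7) at time $t$. Consequently, (V.8) and (V.9) hold on $\mathfrak G$ for all $t\le T$.

**(Hitting time)** Given the earlier samples, sample $t$ contains the optimum with a probability between $1-e^{-NA_t(L)}$ and $NA_t(L)$. Fix $K>0$ and put $h:=K+2C'\epsilon\ell$. Then $h\le K+\ell/2\le\ell$ for large $L$. Define

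$$t^-:=\min\{t\ge0\mid\xi_t^-\ge L-\ell+h\},\qquad t^+:=\min\{t\ge0\mid\xi_t^+\ge L-\ell-h\}.$$

Both times are at most $T$.

On $\mathfrak G$, inequality (V.8) gives $NA_{t^-}(L)\ge c2^K$. This last event is determined by the samples before time $t^-$. Hence

$$\mathbf P(\tau>t^-)\le e^{-c2^K}+o(1).$$

For $0\le t<t^+$, put $u_t:=L-\ell-h-\xi_t^+>0$. On $\mathfrak G$, inequality (V.9) gives $NA_t(L)\le C2^{-3(K+u_t)/4}$. Each of these events is again determined by the samples before time $t$. By Lemma 5 b),

$$u_t\ge\xi^+_{t^+-1}-\xi_t^+\ge v(\lambda+\delta)(t^+-t)-O(1).$$

Summing over $t$, we obtain

$$\mathbf P(\tau<t^+)\le O(2^{-3K/4})+o(1),$$

where the implied constant does not depend on $K$ or $L$.

Finally, Lemma 5 b) gives $t^\pm=(L-\ell\mp h)/v(\lambda\pm\delta)+O(1)$. Choose $K$ so large that the two error probabilities add up to less than $\zeta$ for large $L$. Then enlarge $K$ in the statement to absorb the $O(1)$ terms. ∎

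*Proof of Theorem 2:* **a)** Lemma 10 applies for every fixed $\delta$, and $\ell+h=o(L)$. Let $\delta\to0$ and use the continuity of $v$.

**b)** Choose $\delta\le\lambda/2$ with $v(\lambda-\delta)=v(\lambda+\delta)$, and put $C:=C_0$. Lemma 10 gives the first assertion.

The function $\ln N/\sqrt N$ is decreasing for large $N$. Therefore $\ell\sqrt{L\ln L/N}$ is bounded for $N\ge L\ln^3L$. Then $h$ is bounded, and Lemma 10 gives the second assertion. ∎

### D. Proof of Theorem 3

**a)** Take $a=k$ and $b=1$ in Section V-B. Then $x_n=n$, $H$ is the identity, and $R$ has period 1.

For $s\in[0,1]$, the sequence $kt+s$ is both a sub- and a supersolution for $\lambda^*+R(s)$. So $v=k$ on $[\lambda^*,\lambda^*+\max R]$. Below this interval, $v<k$ by Lemma 9 a).

For $z_t=(k+\zeta)t$ with $\zeta>0$, Lemma 8 gives $\Lambda_t(z)\le\lambda^*+\max R+C\zeta$. Hence $v>k$ above the interval. The plateau of $k$ is therefore exactly the range of

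$$\lambda^*+R(s)=s-\Psi(s-k,s-2k,\dots),\qquad s\in[0,1].$$

We compute this function. Put $u:=2^s-1$. For the sequence $(s-k,s-2k,\dots)$, we have $\psi_i=0$ for $i\ge0$.

For $i<0$, write $-i=mk+l$ with $m\ge0$ and $1\le l\le k$. Then $\chi(s-Gk-i)$ equals 1 if $G\le m$. It equals $s$ if $G=m+1$ and $l=k$, and it is 0 otherwise. Thus

$$2^{\psi_i-1}=1-\frac{r^m}2+\mathbb 1_{\{l=k\}}\frac{\varrho u\,r^m}2 .$$

Taking the product over $i<0$ gives

$$2^{-\lambda^*-R(s)}=\frac{\overline\beta^{\,k-1}}{1+u}\prod_{m=0}^\infty\Big(1-\frac{(1-\varrho u)r^m}2\Big).$$

Since $R\ge0=R(0)$, the maximum over $s$ is the value $\overline\beta^{\,k}$ at $u=0$. The minimum is $\underline\beta\,\overline\beta^{\,k-1}$, and it is strictly smaller by Lemma 7. By monotonicity, $v(\lambda)\ge k$ holds exactly for $\beta\le\overline\beta^{\,k}$. This gives the formula for $\lfloor v(\lambda)\rfloor$.

**b)** If $\beta<\overline\beta$, part a) provides $\delta\in(0,\lambda/2]$ with $v(\lambda-\delta)\ge1$. By Lemma 10, with probability at least $1-\zeta$,

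$$\tau\le L-\ell/2+K<L$$

for all large $L$.

If $\beta>\overline\beta$, choose $\delta$ with $v(\lambda+\delta)<1$. Then, with probability at least $1-\zeta$,

$$\tau\ge\frac{L-o(L)}{v(\lambda+\delta)}>L$$

for all large $L$. As $\zeta>0$ is arbitrary, the assertion follows. ∎

## VI. Conclusion

We have determined the asymptotic hitting time of the CE algorithm without margins on LeadingOnes, for constant $\varrho<1$ and subexponential samples that grow faster than $L\ln L$. The speed of the algorithm is a complete devil's staircase in the selection ratio. The pace of one position per iteration used in [1] is one of its steps, and an explicit infinite product gives the largest selection ratio that sustains it.

We have not determined the fluctuations of $\tau$ at the endpoints of plateaus or at irrational speeds. It would also be interesting to know how much of the staircase survives with margins, with smaller samples, or with the desirability weights of [1].
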